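# The convergence radius of alternating minimization for unlabeled sensing and linked linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In unlabeled sensing, a vector in $\mathbb R^d$ must be estimated from $n$ linear measurements given in unknown order. A standard heuristic, alternating minimization (AltMin), alternates sorting with least squares. We determine from how far away, and how fast, it converges for a Gaussian measurement matrix, one measurement vector, and a permutation with $s$ blocks of size $r$. For $n\ge Cd$ and $s\le d$, the angular convergence radius is $s/d$ up to factors of $\log(n/d)$. Within this radius, sorting may place only a vanishing fraction of the measurements correctly. We give the progress of each iteration up to absolute constants: exact recovery from angle $\theta$ takes about $r\theta/\sqrt{\log(e+r\theta)}$ iterations, plus $O(\log n)$. The results hold for all starting points simultaneously and extend to noisy data. They imply recovery from an underdetermined collapsed initialization, and from the least-squares initialization even when almost all measurements are shuffled.

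## 1 Introduction

The single-view unlabeled sensing problem is to estimate $x^*\in\mathbb R^d$ from a matrix $B\in\mathbb R^{n\times d}$ and the vector
$$y=P^*(Bx^*+\sigma w),\tag{1}$$
where $P^*$ is an unknown permutation matrix. Throughout, $B$ and $w$ have independent standard Gaussian entries, $d\ge2$, and $x^*$ is a fixed unit vector. The problem is *exact* if $\sigma=0$.

Two permutation models are in common use. An *$r$-local* permutation is block diagonal with $s$ blocks of size $r$, so $n=rs$. The case $s=1$ allows every permutation. A *$k$-sparse* permutation moves exactly $k$ indices.

AltMin minimizes $\|y-PBx\|^2$ alternately over $P$ and $x$. Abbasi, Aeron and Tasissa [1] start it, for the two models respectively, from
$$x^{(0)}=\widetilde B^\dagger\tilde y\qquad\text{and}\qquad x^{(0)}=B^\dagger y.\tag{2}$$
The *collapsed* system $(\widetilde B,\tilde y)$ is obtained by summing the rows in each block. They bound the errors of these starting points. They leave open whether, and at what rate, the iteration then reaches the unknown parameters. This paper answers that question in the single-view case.

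There are two obstacles. First, sorting places a constant fraction of the entries correctly only within angle about $1/r$ of $x^*$, so arguments that treat wrong matches as a small perturbation stop there. Second, $Bx$ has the same distribution for every unit vector $x$. In the limit of large blocks the normalized objective therefore does not depend on the direction of $x$, and AltMin does not move. Any progress is a finite-sample effect. We show that this effect points toward $x^*$ in a neighborhood whose size is nearly independent of $r$.

### 1.1 Contributions and outline

Let $\ell=\log(n/d)$ and $n\ge Cd$.

1. AltMin recovers $(P^*,x^*)$ exactly from every start within angle $c\min(1,s/d)/\sqrt\ell$. Its progress per iteration is determined up to absolute constants (Theorem 4.1).
2. For $s\ell\le cd$, it fails from an open set of starts within angle $Cs\sqrt\ell/d$ (Theorem 4.2). The radius is thus determined within a factor $O(\ell)$.
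3. With small noise, it reaches squared angular error $O(\sigma^2d\ell(1/n+\sigma/s))$. This does not require the permutation to be recoverable (Theorem 4.3).
4. Both initializations in (2) receive recovery guarantees (Corollaries 4.7 and 4.8). For $k$-sparse permutations, $d^{3/2}\sqrt n$ unshuffled measurements suffice, up to logarithms.

**Outline.** Section 2 reviews earlier work and Section 3 states the algorithm. Section 4 contains the results and the main estimate. Section 5 concludes, and the appendices complete the proofs.

### 1.2 Notation

Norms are Euclidean, $\hat z=z/\|z\|$, and $\Pi_V$ is the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

| Symbol | Description |
|---|---|
| $\mathcal P$ | The group of $r$-local permutation matrices |
| $W(z,z')$ | The pseudometric $\min_{P\in\mathcal P}\Vert Pz-z'\Vert$ |
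| $\theta(x)$ | The angle $\angle(x,x^*)$ |
| $f(t)$ | $\sqrt{\log(e+t)}/(1+t)$ |
| $N(\theta)$ | $nf(r\theta)$ |
| $R$ | $c_*\min(1,s/d)/\sqrt\ell$, for a small absolute constant $c_*$ |

The function $f$ decreases and $tf(t)$ increases. Also $1/2\le f\le1$ on $[0,1]$, and $f(2t)\le0.9f(t)$ for $t\ge1$. We call $\theta$ *admissible* if $\theta^2\log(e+r\theta)\le c_0$, where $c_0$ is an absolute constant fixed in Appendix C.

## 2 Related Work

### 2.1 Theory and algorithms

With generic measurements, $n\ge2d$ guarantees identifiability [5]. Lattice reduction solves the exact Gaussian problem in polynomial time, but needs essentially noiseless data [6].

Alternating schemes appear in [1–4]. The closest results are the initialization bounds of [1] and the convergence of a proximal variant to a stationary point [2]. Neither shows that the limit is $x^*$. Mazumder and Wang [8] prove convergence to $x^*$ for a different local method, based on greedy swaps, when $n/\log n\gtrsim dk^2$. The robust regression guarantee of Slawski and Ben-David [7] requires $k\le c(n-d)/\log(n/k)$.

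Corollary 4.8 allows $k=(1-o(1))n$. It concerns AltMin, and we do not claim that its dependence on $d$ is optimal among all algorithms. In the related model of additive outliers independent of $B$, about $\sqrt{nd}$ inliers suffice [9].

### 2.2 Inference on unlabeled data

Matching two correlated samples is the classical broken sample problem [10]. Errors of the optimal matching are studied in [11]. Ding, Ma, Wu and Xu [12] use the fact that empirical distributions of two samples coupled at noise level $\sigma$ differ by about $\sqrt{\sigma/n}$.

Building on this, Gong, Wu and Xu [13] detect a shuffled linear relation when $\sigma=o(1/(d\log d))$ by searching a net of directions. They also estimate $x^*$ when $d=o(\log n/\log\log n)$. Their scale $1/d$ and ours arise from the same count of nearly independent intervals on the line. Their test uses the values of a distance, whereas convergence of AltMin requires uniform control of a discontinuous derivative.

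### 2.3 Applications of unlabeled sensing

Record linkage with blocking leads to regression with an $r$-local permutation [1]. When all links in a block are equally likely, the Lahiri–Larsen estimator [14] is the collapsed estimator in (2). Corollary 4.7 quantifies how much AltMin improves on it.

### 2.4 Technical background

We use the following facts. The first two are standard [15].

**(F1)** With probability at least $1-2e^{-ct^2}$, the singular values of an $n\times D$ standard Gaussian matrix lie within $\sqrt D+t$ of $\sqrt n$. We call the matrix *well conditioned* if they lie in $[0.9\sqrt n,1.1\sqrt n]$. Such a matrix changes every angle by a factor of at most $2$.

**(F2)** Let $V\subset\mathbb R^p$ be a uniformly random subspace of dimension at most $L$, where $L\ge1$. For fixed $v$, we have $\|\Pi_Vv\|^2\le CL\|v\|^2/p$ with probability at least $1-2e^{-L}$.

**(F3)** Multinomial counts $M_j$ are negatively associated [17]. In particular, $\mathbb E\prod_jg_j(M_j)\le\prod_j\mathbb Eg_j(M_j)$ for nonnegative decreasing functions $g_j$.

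**(F4)** Put $\psi_X(\lambda)=\log\mathbb Ee^{\lambda X}$. By Hölder's inequality this is convex in $X$. In particular, $\psi_X(a\lambda)\le a\psi_X(\lambda)$ for $0\le a\le1$.

**Lemma 2.1 (Schechtman [16]).** *Let $G$ be a standard Gaussian matrix with at most $d$ columns, and let $\phi$ be $1$-Lipschitz. For unit vectors $h,h'$,*
$$\Pr\big[|\phi(Gh)-\phi(Gh')|>t\|h-h'\|\big]\le2e^{-t^2/2}.$$
*With probability at least $1-2e^{-d}$, all these differences are at most $C\sqrt d$.*

*Proof.* The vectors $G(h+h')$ and $G(h-h')$ are independent. Given the first, the difference is an odd, $\|h-h'\|$-Lipschitz function of a standard Gaussian vector. Apply Gaussian concentration and then Dudley's tail bound [15, Theorem 8.1.6]. ∎

## 3 Algorithm

Given $x^{(0)}\ne0$, AltMin repeats
$$P^{(t)}\in\arg\max_{P\in\mathcal P}\langle y,PBx^{(t)}\rangle,\qquad x^{(t+1)}=B^\dagger(P^{(t)})^\top y.\tag{3}$$
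The first update sorts each block, and ties may be broken arbitrarily. For $k$-sparse permutations one takes $s=1$, as in [1]. The same data are used at every iteration.

Once $x^{(0)}$ is given, replacing $y$ by $(P^*)^\top y$ does not change the possible sequences $x^{(t)}$. We therefore take $P^*=I$, except when studying the initialization. Let $T(z)$ be any maximizer of $\langle\cdot,z\rangle$ over $\{Py:P\in\mathcal P\}$, and let $V$ be the range of $B$. For $z=Bx$, the update is
$$z\longmapsto\Pi_VT(z).$$
It depends only on the direction of $z$, so we measure errors by angles.

## 4 Convergence analysis

### 4.1 Convergence radius and rate

The first theorem describes two phases. At angles above $1/r$, an iteration subtracts about $1/r$ from the angle, up to a logarithm. Below $1/r$, it contracts the angle by a constant factor.

**Theorem 4.1.** *Let $\sigma=0$ and $n\ge Cd$. With probability at least $1-1/n$, every run of (3) with $\theta_0=\theta(x^{(0)})\le R$ has the following properties.*

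1. *The angles $\alpha_t=\angle(Bx^{(t)},Bx^*)$ satisfy $\alpha_t-\alpha_{t+1}\asymp\alpha_tf(r\alpha_t)$ for all $t$.*
2. *The first time $t_*$ at which $(P^{(t)},x^{(t)})=(P^*,x^*)$ satisfies*
$$\frac{c\,r\theta_0}{\sqrt{\log(e+r\theta_0)}}\le t_*\le\frac{C\,r\theta_0}{\sqrt{\log(e+r\theta_0)}}+C\log n.$$

The radius cannot be enlarged by more than a factor $O(\ell)$ in the following range.

**Theorem 4.2.** *Let $\sigma=0$, $n\ge Cd$ and $s\ell\le cd$. With probability at least $1-Ce^{-cd}$, there is a nonempty open set of starts with $\theta(x^{(0)})\le Cs\sqrt\ell/d$ from which*
$$\theta(x^{(t)})\ge cs\sqrt\ell/d\quad\text{for all }t.$$

When $s\ell>cd$, the radius is trivially at most $\pi\le Cs\ell/d$. The next theorem shows that convergence survives noise as large as $R$.

**Theorem 4.3.** *Let $n\ge Cd$ and $0<\sigma\le R$. With probability at least $1-1/n$, every run with $\theta_0\le R$ satisfies*
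$$\theta(x^{(t)})^2\le\frac{C\sigma^2d\ell}{N(\sigma)}\le C\sigma^2d\ell\Big(\frac1n+\frac\sigma s\Big)$$
*for all $t\ge C(1+r\theta_0+r\sigma)\log n$.*

All three proofs start from Proposition 4.4 below. It shows that the sorting residual is correlated with the direction of $x^*$, except with probability about $e^{-cN(\theta)}$. When $N(\theta)\gg d\ell$, this can be made uniform. When $N(\theta)\asymp d$, distinct signals begin to have nearly the same sorted measurements, and these create traps. The complete proofs are in Appendices A and B.

**Remark.** The experiments in [1] stop when the objective changes by less than one percent. If $\theta_0\le R$ and $r\theta_0$ is large, this rule stops after $O(1)$ iterations, long before recovery. See the note following the proof of Theorem 4.1.

### 4.2 Analysis of the sorting step

Let $z,g$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $y=z\cos\theta+g\sin\theta$ with $0<\theta\le\pi/2$. Let $J\in\mathcal P$ be the almost surely unique matrix with $Jy=T(z)$. Define
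$$u=Jy-z,\qquad Z=\frac{\langle u,g\rangle}{\sin\theta},\qquad U=\frac{\|u\|^2}{\sin^2\theta}=\frac{W(y,z)^2}{\sin^2\theta}.$$

**Proposition 4.4.** *With probability at least $1-4e^{-cN(\theta)}$, both $Z$ and $U$ are at most $CN(\theta)$, and, if $\theta$ is admissible, both are at least $cN(\theta)$.*

The next two lemmas concern one block. Thus $n=r$, and we put $\nu=\nu(\theta)=rf(r\theta)$. Let $m_j$ be the number of cycles of $J$ of length $j$. The first lemma applies the Gaussian change of variables formula (compare [18]) to the sorting map.

**Lemma 4.5.** *For $|t|<1$,*
$$\mathbb E\Big[e^{-tZ-t^2U/2}\prod_{j\ge1}\big(1-(-t)^j\big)^{m_j}\Big]=1.\tag{4}$$

*Proof.* Fix $z$. Sorting is $1$-Lipschitz, so $g\mapsto u/\sin\theta$ is $1$-Lipschitz. Its derivative is $J$ almost everywhere. Hence $\Phi(g)=g+tu/\sin\theta$ is a bi-Lipschitz bijection of $\mathbb R^r$. Its Jacobian $\det(I+tJ)$ is the product in (4), and $\|\Phi(g)\|^2=\|g\|^2+2tZ+t^2U$. Substitute $\Phi(g)$ in the integral of the Gaussian density. ∎

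Identity (4) turns the problem into one of counting short cycles.

**Lemma 4.6.** *Let $Q=\sum_j64^{-j}m_j$.*

1. *For $0<\theta\le\pi/2$, we have $\psi_Q(1/2)\le C\nu$.*
2. *For admissible $\theta$, we have $\psi_{m_1}(-1)\le-c\nu$.*

The proof is in Appendix C. By Jensen's inequality, the lemma identifies $N(\theta)$, up to constants, as the expected number of correctly placed measurements at an admissible angle.

*Proof of Proposition 4.4.* Both $Z$ and $U$ are sums over independent blocks. By Chernoff's bound, it suffices to prove for one block that each $X\in\{Z,U\}$ satisfies $\psi_X(c)\le C\nu$, and $\psi_X(-c)\le-c'\nu$ at admissible angles.

*Step 1: interpolation.* Take $g'$ standard Gaussian and independent of $y$. Put $z_\varphi=y\cos\varphi-g'\sin\varphi$ and $g_\varphi=y\sin\varphi+g'\cos\varphi$. These realize the model at angle $\varphi$, and $\frac{d}{d\varphi}z_\varphi=-g_\varphi$. Thus $\frac d{d\varphi}W(y,z_\varphi)^2=2Z_\varphi\sin\varphi$ almost everywhere, and
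$$U_\theta=\frac2{1+\cos\theta}\int_0^\theta Z_\varphi\,\omega(d\varphi),\qquad\omega(d\varphi)=\frac{\sin\varphi\,d\varphi}{1-\cos\theta}.$$
Here $\omega$ is a probability measure and the prefactor lies in $[1,2]$. Since $U\ge0$, (F4) gives, for $\lambda>0$,
$$\psi_{U_\theta}(\lambda/2)\le\int\psi_{Z_\varphi}(\lambda)\,d\omega,\qquad\psi_{U_\theta}(-\lambda)\le\int\psi_{Z_\varphi}(-\lambda)\,d\omega.\tag{5}$$
Because $\nu$ decreases and $\varphi\nu(\varphi)$ increases,
$$\nu(\theta)\le\int\nu\,d\omega\le\frac{\theta^2\nu(\theta)}{1-\cos\theta}\le3\nu(\theta).\tag{6}$$

*Step 2: upper bounds.* Take $t=1/256$. Then $\prod_j(1-t^j)^{-m_j}\le e^{Q/2}$. Identity (4) at $-t$ and Hölder's inequality with three factors give
$$3\psi_Z(t/3)\le\psi_U(t^2/2)+\psi_Q(1/2)\le3t\,\psi_U(t/6)+C\nu.\tag{7}$$
Let $S=\sup_\theta\psi_{U_\theta}(t/6)/\nu(\theta)$. It is finite, since $U\le\|y-z\|^2/\sin^2\theta$ is dominated by $2\chi_r^2$. Equations (5)–(7) yield $S\le3tS+C$. Hence $S\le C$, and (7) gives the bound for $Z$.

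*Step 3: lower bounds.* For small $t>0$, the product in (4) is at least $\exp(tm_1/2-Ct^2Q)$. Hölder's inequality with four factors gives
$$4\psi_Z(-t/4)\le\psi_U(t^2/2)+\psi_Q(Ct^2)+\psi_{m_1}(-t/2)\le(C't^2-ct)\nu.$$
The last inequality uses Step 2, Lemma 4.6 and (F4). Fix $t$ small enough that the coefficient is negative. All angles below an admissible angle are admissible, so (5) and (6) give the bound for $U$. ∎

### 4.3 Analysis for $r$-local permutation

Theorems 4.1 and 4.3 are uniform in the start, so they apply to starts computed from the data.

**Corollary 4.7.** *Let $r\ge C$ and use the collapsed initialization.*

1. *Suppose $\sigma=0$ and $(1-c/\log r)d\le s<d$. With probability at least $1-1/n-2e^{-cd/\log r}$, AltMin recovers $(P^*,x^*)$ in $O(r+\log n)$ iterations.*
2. *Suppose $s\ge2d$ and $0<\sigma\le c/\sqrt\ell$. With probability at least $1-1/n-Ce^{-cs}$, it attains the error in Theorem 4.3 after $O((1+r\sigma)\log n)$ iterations.*

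*Proof.* In part 1, $\sin\theta_0$ is the length of the projection of $x^*$ onto $\ker\widetilde B$, a uniformly random subspace of dimension $d-s$, as observed in [1]. By (F2) with $L=cd/\log r$, we have $\sin^2\theta_0\le Cc/\log r$. Also $R\ge c_*/(2\sqrt{\log r})$. Theorem 4.1 applies if $c$ is small.

In part 2, $x^{(0)}-x^*=\sigma\widetilde B^\dagger\tilde w$, where $\widetilde B/\sqrt r$ and $\tilde w/\sqrt r$ are standard Gaussian. By (F1), $\theta_0\le C\sigma\le R$. Apply Theorem 4.3. ∎

In part 2 the collapsed estimator has squared error of order $\sigma^2d/s$. The bound for AltMin is this quantity times $O(\ell(1/r+\sigma))$.

### 4.4 Analysis for $k$-sparse permutation

Shuffling shrinks the least-squares estimate by about $(n-k)/n$. AltMin ignores length, so this bias is harmless.

**Corollary 4.8.** *Let $\sigma=0$ and $n\ge Cd$, and let $P^*$ be a fixed $k$-sparse permutation. Suppose*
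$$\vartheta:=\frac{\sqrt{(d+\log n)(k+\log n)}}{n-k}\le\frac c{d\sqrt\ell}.$$
*With probability at least $1-C/n$, AltMin started at $B^\dagger y$ recovers $(P^*,x^*)$ in $O(n\vartheta)$ iterations.*

*Proof.* Put $y^*=Bx^*$. The hypothesis implies $n-k\ge C\sqrt{n\log n}$ with $C$ large, as one sees by considering $k\le n/2$ and $k>n/2$ separately. The Hanson–Wright inequality [15] gives, with probability $1-C/n$,
$$\langle P^*y^*,y^*\rangle\ge(n-k)/2,\qquad\|P^*y^*-y^*\|^2\le C(k+\log n).$$
For well conditioned $B$, the component of $Bx^{(0)}=\Pi_VP^*y^*$ along $y^*$ is therefore at least $c(n-k)/\sqrt n$.

Given $y^*$, the space $V\cap(y^*)^\perp$ is uniformly random in $(y^*)^\perp$. By (F2), the orthogonal component is at most $C\sqrt{(k+\log n)(d+\log n)/n}$. Hence $\theta_0\le C\vartheta$, and Theorem 4.1 applies with $s=1$. ∎

## 5 Conclusion

For single-view Gaussian unlabeled sensing with $s\le d$, the convergence radius of AltMin is $s/d$ up to logarithms. Larger blocks mainly increase the number of iterations.

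A factor $\log(n/d)$ remains between our two bounds on the radius. Theorem 4.2 concerns the worst start at a given angle and does not show that a typical start there fails. The multi-view problem needs a further idea, because the continuity of sorting used in Lemma 4.5 fails for assignments in higher dimension.

## Appendix A: Proofs of Theorems 4.1 and 4.3

We split one update into a component toward the signal and a transverse error. We bound both on a net and extend the bounds using monotonicity of $T$.

Put $L=C_0d\ell$, where $C_0$ is fixed below independently of $c_*$. If $\theta\le100R$, then $r\theta\le100c_*n/(d\sqrt\ell)$. For $c_*$ small, and then $n/d$ large, this gives
$$\theta\text{ is admissible and }N(\theta)\ge\frac{d\ell}{400c_*}\qquad(0<\theta\le100R).\tag{8}$$
We may therefore make $L/N(\theta)$ smaller than any prescribed absolute constant on this range. Note also that $d\ell\ge\log n$.

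**Lemma A.1.** *Let $B$ be an $n\times D$ standard Gaussian matrix with range $V$, where $D\in\{d,d+1\}$. Let $y=Bx^*$ for a fixed unit vector $x^*$. For a unit vector $z\in V$ at angle $\alpha\in(0,\pi/2)$ from $y$, write*
$$v=\frac{\hat y-z\cos\alpha}{\sin\alpha},\qquad p(z):=\frac{\Pi_VT(z)}{\|y\|}=Az+bv+q,\qquad q\perp y,z.$$
*With probability at least $1-1/(2n)$, $B$ is well conditioned and the following hold for every unit $z\in V$ and every choice of $T(z)$.*

1. *If $\angle(z,y)<n^{-4}$, then $T(z)=y$.*
2. *If $n^{-4}\le\alpha\le8R$, then $A\ge\cos\alpha$, $b\le A\tan\alpha$, and*
$$b\asymp\alpha f(r\alpha),\qquad\|q\|\le C\alpha f(r\alpha)\sqrt{L/N(\alpha)}.\tag{9}$$

*Proof.* With probability at least $1-1/(3n)$, the entries of $y$ differ pairwise by at least $n^{-3}$. Together with $\|y\|\le1.1\sqrt n$, this proves part 1.

Since $\langle T(z),z\rangle\ge\langle y,z\rangle$ and $\|T(z)\|=\|y\|$, the angle between $T(z)$ and $z$ is at most $\alpha$. This gives $A\ge\cos\alpha$, $b\le A\tan\alpha$, and
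$$\|p(z)-\hat y\|\le2\alpha.\tag{10}$$

*One direction.* Fix a unit vector $x$ with $0<\theta=\theta(x)\le100R$. Write $z_0=Bx$ and $y=z_0\cos\theta+g\sin\theta$, where $g$ is standard Gaussian and independent of $z_0$. Let $g_\perp$ be the component of $g$ orthogonal to $z_0$, and put $u=T(z_0)-z_0$. For $z=\hat z_0$ we have $v=\hat g_\perp$, so
$$b=\frac{\langle u,g\rangle-\langle u,z\rangle\langle g,z\rangle}{\|y\|\,\|g_\perp\|}.$$
Except with probability $Ce^{-L}$, Proposition 4.4 and a Gaussian tail bound give
$$\langle u,g\rangle\asymp\theta N(\theta),\qquad\|u\|\le C\theta\sqrt{N(\theta)},\qquad|\langle g,z\rangle|\le\sqrt{2L}.$$
For well conditioned $B$, the denominator is of order $n$ and $\alpha\asymp\theta$. By (8), $b\asymp\alpha f(r\alpha)$.

Given $(z_0,g)$, the space $V'=V\cap\{z_0,g\}^\perp$ is uniformly random in $\{z_0,g\}^\perp$, and $u$ is fixed. Since $q=\Pi_{V'}u/\|y\|$, (F2) gives the second bound in (9), except with probability $2e^{-L}$.

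*A net.* Let $\kappa=d/n$. For each dyadic $\vartheta\in[n^{-4}/8,32R]$, take a $c\vartheta\kappa^2$-net of the unit vectors with $\vartheta\le\theta(x)\le2\vartheta$. The total number of points is at most $C(\log n)(C/\kappa^2)^D\le e^{Cd\ell}$. For $C_0$ large, with probability at least $1-n^{-2}$, $B$ is well conditioned and (9) holds at the images of all these points.

*All directions.* Fix $z$ as in part 2 and a unit vector $\omega\in V$ orthogonal to $z$. Put $h=\kappa\alpha$. Some positive multiple $z'$ of the image of a net point satisfies $\|z'-z-h\omega\|\le\kappa h$. Its angle to $y$ lies in $[\alpha/2,2\alpha]$.

Optimality of $T$ gives $\langle p(z')-p(z),z'-z\rangle\ge0$, and (10) gives $\|p(z')-p(z)\|\le6\alpha$. Hence
$$\langle p(z),\omega\rangle\le\langle p(z'),\omega\rangle+6\kappa\alpha.$$
Write $p(z')=A'\hat z'+b'v'+q'$. We have $|\langle\hat z',\omega\rangle|\le C\kappa\alpha$, $\|v'-v\|\le C\kappa$ and $0\le b'\le C\alpha$. Therefore
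$$\langle p(z),\omega\rangle\le b'\langle v,\omega\rangle+\|q'\|+C\kappa\alpha.$$
Finally, $\kappa\le\sqrt{LN(\alpha)}/n=f(r\alpha)\sqrt{L/N(\alpha)}$. Taking $\omega=v$, $\omega=-v$ and $\omega=\hat q$ proves (9) at $z$. ∎

*Proof of Theorem 4.1.* Work on the event of Lemma A.1, so that $\alpha_0\le2R$. Suppose the current angle $\alpha$ is at least $n^{-4}$. Put $\beta=\arctan(b/A)$. Then $\beta\le\alpha$ and $\beta\asymp\alpha f(r\alpha)$.

The vector $Az+bv$ makes angle $\alpha-\beta$ with $y$. Adding $q$ changes its direction by at most $2\|q\|\le\beta/2$, by (8) and (9). The angle thus decreases by an amount between $\beta/2$ and $3\beta/2$. If $\alpha<n^{-4}$, the next iterate is $x^*$, and $f(r\alpha)\asymp1$. This proves part 1. At $x^*$ the optimal permutation is unique and equals $P^*$.

An iteration reduces $r\alpha$ by at most $C\sqrt{\log(e+r\alpha_0)}$, which gives the lower bound on $t_*$. Halving $r\alpha$ from a value $a$ takes at most $C/f(a)$ iterations. The terms with $a\ge1$ sum geometrically to at most $C/f(r\alpha_0)$. There are $O(\log n)$ further halvings before $\alpha<n^{-4}$, each taking $O(1)$ iterations. Since $\alpha_0\asymp\theta_0$, part 2 follows. ∎

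*Note on the stopping rule.* Define the residual at the best nonnegative scale,
$$E(x)=\min_{P\in\mathcal P,\ \lambda\ge0}\|Py-\lambda Bx\|.\tag{11}$$
Along a great circle leaving $\hat y$, we have $dA/d\alpha=-b$ almost everywhere. Integrating gives $E(x)^2=\|y\|^2(1-A^2)\asymp\alpha^2N(\alpha)$. The objective after update $t$ lies between $E(x^{(t+1)})^2$ and $E(x^{(t)})^2$. It therefore changes by a bounded factor during the first $c/f(r\theta_0)$ updates. Only $O(1)$ of these can reduce it by one percent.

*Proof of Theorem 4.3.* Apply Lemma A.1 to the matrix $[B,w]$ and the signal $(x^*,\sigma)/\sqrt{1+\sigma^2}$. Continue to write $V$ for the range of $B$, and put
$$\bar y=\Pi_Vy,\qquad\zeta=\angle(y,\bar y)\le2\sigma,\qquad\Delta(\tau)=\tau\sqrt{L/N(\tau)}.$$
With probability at least $1-1/(2n)$, we have $\|\Pi_Vw\|\le C\sqrt L$. Then
$$\angle(\bar y,Bx^*)\le C\Delta(\sigma)\le\sigma.\tag{12}$$

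For a unit vector $z\in V$, now let $\alpha=\angle(z,\bar y)$ and $\tau=\angle(z,y)$. Then $\cos\tau=\cos\alpha\cos\zeta$ and $\tau\le\alpha+2\sigma$. Suppose $n^{-4}\le\tau\le8R$. The next direction is that of $Az+b\Pi_Vv+\Pi_Vq$.

The vector $\Pi_Vv$ is orthogonal to $z$, points toward $\bar y$, and has length $\cos\zeta\sin\alpha/\sin\tau$. Hence $b\|\Pi_Vv\|\asymp\alpha f(r\tau)$. Moreover, $b\le A\tan\tau$ implies $b\|\Pi_Vv\|\le A\tan\alpha$. As in the preceding proof, the next angle satisfies
$$\alpha^+\le\alpha-c\alpha f(r\tau)+Cf(r\tau)\Delta(\tau).$$
We have $\Delta(\tau)\le C\Delta(\alpha)+C\Delta(\sigma)$, and $\Delta(\alpha)/\alpha$ is small by (8). Thus, for an absolute constant $C_1$,
$$\alpha^+-C_1\Delta(\sigma)\le\big(1-cf(r\tau)\big)\big(\alpha-C_1\Delta(\sigma)\big).\tag{13}$$
If $\tau<n^{-4}$, then $\alpha^+=0$ and (13) still holds.

We may assume $C_1\Delta(\sigma)\le\sigma$. By (12), (13) and induction, $\alpha_t\le2\theta_0+\sigma$ and $\tau_t\le2\theta_0+3\sigma\le8R$ throughout. In particular, $f(r\tau_t)\ge c/(1+r\theta_0+r\sigma)$. After the stated number of iterations, $\alpha_t\le C_1\Delta(\sigma)+n^{-6}$.

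If $\sigma\ge n^{-5}$, then $n^{-6}\le\Delta(\sigma)$. Otherwise $\tau_t<n^{-4}$, so $\alpha_{t+1}=0$. In both cases (12) and (F1) finish the proof. ∎

## Appendix B: Proof of Theorem 4.2

We first show that the residual (11) is large on a cone surrounding $x^*$. We then find a point outside the cone with smaller residual. AltMin cannot cross the cone from that point.

Put $H(\theta)=\theta\sqrt{N(\theta)}$. This function increases, and $H(\theta/K)\le H(\theta)/\sqrt K$ for $K\ge1$. By Proposition 4.4, a Gaussian pair at angle $\theta$ satisfies $W\le C_2H(\theta)$, and also $W\ge c_2H(\theta)$ if $\theta$ is admissible, except with probability $4e^{-cN(\theta)}$.

We choose large absolute constants $K_0,K_1,K_2$ in this order, the last two being powers of $2$. Define $\varepsilon$, $\eta$ and $\delta$ by
$$N(\varepsilon)=K_0d,\qquad\eta=\varepsilon/K_1,\qquad\delta=K_2\varepsilon.$$
Then $\varepsilon\asymp s\sqrt\ell/d$. The hypotheses ensure that $\varepsilon$ is admissible, $r\eta\ge1$ and $\delta\le\pi/2$.

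*Step 1: a barrier.* For a unit vector $x$ with $\theta(x)=\varepsilon$, write $Bx=y\cos\varepsilon+Gh\sin\varepsilon$. Here $h$ is a unit vector, and $G$ is an $n\times(d-1)$ Gaussian matrix independent of $y$. For two vectors of equal norm, the distance from one to the ray through the other is at least half the distance between them. Consequently
$$2E(x)\ge W(y,Bx)-\big|\|Bx\|-\|y\|\big|.$$
At one fixed $h$, Proposition 4.4 and the first part of Lemma 2.1 bound the right side below by $c_2H(\varepsilon)-C\varepsilon\sqrt d$. Given $y$, that side is a $2\varepsilon$-Lipschitz function of $Gh$. The second part of Lemma 2.1 makes the bound uniform in $h$, with a larger $C$. For $K_0$ large we obtain, with probability at least $1-Ce^{-cd}$,
$$\inf_{\theta(x)=\varepsilon}E(x)\ge c_2H(\varepsilon)/4.\tag{14}$$
Choose $K_1$ so that $2C_2H(\eta)<c_2H(\varepsilon)/4$.

*Step 2: a small-ball bound.* We apply the Gaussian shift argument behind the dual Sudakov inequality [19, Section 3.3] at successive scales. Fix a spherical cap of radius $\delta$ with center $x^\circ$. Put $\delta_j=2^{-j}\delta$ for $0\le j\le m$, where $\delta_m=\eta$. Given $B$, call a point $x$ of the cap *typical* if $W(Bx,Bx^\circ)\le C_2H(\delta)$ and
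$$\Pr_g\big[W(Bx,\,Bx\cos\delta_j+g\sin\delta_j)\le C_2H(\delta_j)\big]\ge\tfrac12\qquad(1\le j\le m).$$
Here $m$ is an absolute constant and $N(\delta)\ge K_0d/K_2$. By Markov's inequality, each fixed $x$ is typical with probability at least $1-Ce^{-cd}$.

Define $\xi_0=Bx^\circ$ and $\xi_j=\xi_{j-1}\cos\delta_j+g_j\sin\delta_j$, with fresh Gaussian vectors $g_j$. Let $x$ be typical, and suppose $\|\xi_{j-1}-PBx\|\le C_2H(\delta_{j-1})$ for some $P\in\mathcal P$. Then
$$\xi_j=PBx\cos\delta_j+(g_j+a)\sin\delta_j,\qquad\text{where }\|a\|^2\le CN(\delta_j).$$
By Cauchy–Schwarz, Gaussian measure satisfies $\gamma(S-a)\ge\gamma(S)^2e^{-\|a\|^2}$. Using permutation invariance, we conclude that $W(Bx,\xi_j)\le C_2H(\delta_j)$ with conditional probability at least $\frac14e^{-CN(\delta_j)}$.

Since $N(\delta_j)\ge1/3$, the factor $1/4$ can be absorbed into the exponent. Since $r\eta\ge1$, we have $\sum_jN(\delta_j)\le10N(\eta)\le10K_0K_1d$. Therefore every typical $x$ satisfies
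$$\Pr\big[W(Bx,\xi_m)\le C_2H(\eta)\,\big|\,B\big]\ge e^{-C_3d},\tag{15}$$
where $C_3$ does not depend on $K_2$.

*Step 3: a nearby point with small residual.* Call $x$ in the cap *isolated* if every $x'$ in the cap with $W(Bx,Bx')\le2C_2H(\eta)$ lies within angle $\varepsilon$ of $x$. For any $\xi$, the isolated points with $W(Bx,\xi)\le C_2H(\eta)$ form a set of angular diameter at most $\varepsilon$, by the triangle inequality. Their relative measure in the cap is at most $(2/K_2)^{d-1}$.

By (15) and Fubini's theorem, the points that are both typical and isolated have relative measure at most $e^{C_3d}(2/K_2)^{d-1}$. This is at most $e^{-d}$ for $K_2$ large.

Draw $x^*$ uniformly from the cap, independently of $B$. With probability at least $1-Ce^{-cd}$ it is not isolated. There is then a unit vector $x'$ with
$$\varepsilon<\theta(x')\le2\delta,\qquad E(x')\le2C_2H(\eta)<c_2H(\varepsilon)/4.\tag{16}$$
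The existence of such an $x'$ is an event that does not refer to the cap. By rotational invariance, its probability is the same for every fixed $x^*$.

*Step 4: the iterates stay outside.* Assume (14) and (16), and start at $x'$. Let $\lambda$ be the optimal scale for $x^{(t)}$ in (11). The convex function $x\mapsto\|T(Bx^{(t)})-Bx\|$ is at most $E(x^{(t)})$ at both $\lambda x^{(t)}$ and $x^{(t+1)}$. Hence $E\le E(x^{(t)})$ on the segment joining these points.

By induction, all these segments have residual below the barrier (14). They avoid the origin, where $E$ takes its maximum value $\|y\|$, and they avoid the cone $\theta(x)=\varepsilon$. By continuity, $\theta(x^{(t)})>\varepsilon$ for every $t$. The same argument applies to every start in a neighborhood of $x'$. ∎

## Appendix C: Proof of Lemma 4.6

For part 1 we count invariant sets after freezing the other coordinates. For part 2 we find many intervals, each with a conditionally independent chance of containing a correct match. Put $\rho=\cos\theta$.

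### Part 1: short cycles

Let $a=1/64$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
$$e^{Q/2}\le\prod_j(1+a^j)^{m_j}=\sum_{S\text{ invariant under }J}a^{|S|}.$$
A set $S\subset\{1,\dots,r\}$ is invariant exactly when it occupies the same set of ranks in $y$ and in $z$.

*Freezing.* Let $F$ be the indicator that $S$ occupies a prescribed set of ranks. Its Hermite expansion, indexed by multi-indices $\beta$, gives
$$\mathbb EF(y)F(z)=\sum_\beta\widehat F(\beta)^2\rho^{|\beta|}\le\sum_\beta\widehat F(\beta)^2\rho^{|\beta_S|}=\mathbb EF(y)F(z_S,y_{S^c}).$$
Summing over sets of ranks shows that replacing $z_i$ by $y_i$ for all $i\notin S$ can only increase the probability that $S$ is invariant.

Condition on $y$ and relabel so that $y_1<\dots<y_r$. The $z_i$ are then independent, with densities bounded by $1/\sin\theta$. The $y_i$ divide the line into gaps $G_0,\dots,G_r$. Any $z_i$ lands in $G_j$ with probability at most $\kappa_j=\min(1,|G_j|/\sin\theta)$. Put $\kappa=\sum_j\kappa_j$.

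A *run* of $S$ is a maximal set $I\subset S$ of consecutive indices. It *owns* the $|I|+1$ gaps adjacent to its points. Distinct runs own disjoint sets of gaps. After freezing, $S$ is invariant exactly when the gaps of each run $I$ receive $|I|$ of the points $z_i$, $i\in S$. Call such a set *balanced*.

For balanced $S$, draw one edge for each $i\in S$, from its run to the run receiving $z_i$. Every vertex has equal in-degree and out-degree, so each component is strongly connected and is itself a balanced set. Call a balanced set *connected* if it has one component. For disjoint sets these events are independent, so
$$\sum_Sa^{|S|}\Pr[S\text{ balanced}\mid y]\le\exp\Big(\sum_{S\ne\emptyset}a^{|S|}\Pr[S\text{ connected}\mid y]\Big).\tag{17}$$

*Counting connected sets.* Let $|S|=k$. Explore the graph breadth first from the leftmost run $I_0$. List the runs $I_0,I_1,\dots$ in order of discovery, and concatenate their indices. Record:

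- the lengths of the runs;
- the positions in the list of the indices that discover a new run;
- for each new run, which of its gaps was hit at discovery;
- the position of one index whose point lands in a gap of $I_0$.

Each item has at most $2^k$ possibilities. The index in the last item discovers no run, so all the recorded landing events concern distinct, independent variables.

Fix a record and $I_0$. The location of each later run is determined by the gap hit by a specified index in an earlier run. Sum the product of the discovery probabilities over these locations, in reverse order of discovery. The result is at most $1$.

The last landing event has probability at most the sum of $\kappa_j$ over the gaps owned by $I_0$. Summed over the location of $I_0$, this is at most $(k+1)\kappa\le2^k\kappa$. The exponent in (17) is therefore at most $\sum_{k\ge1}(32a)^k\kappa=\kappa$. We have shown that $\mathbb Ee^{Q/2}\le\mathbb Ee^\kappa$.

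If $r\theta\le1$, then $\kappa\le r+1\le4\nu$. Otherwise take $\Lambda=\sqrt{2\log(e+r\theta)}$ and use
$$\kappa\le2+\frac{2\Lambda}{\sin\theta}+\#\{i:|y_i|>\Lambda\}.$$
The last term is binomial with mean at most $re^{-\Lambda^2/2}\le1/\theta$. Hence $\log\mathbb Ee^\kappa\le C\Lambda/\theta\le C\nu$. ∎

### Part 2: fixed points

Let $K\ge2$ be a large absolute constant, and fix $c_0=K^{-2}$ in the definition of admissibility. Put $h=K\theta$ and $\Lambda=\sqrt{\log(e+r\theta)}$, so that $\Lambda h\le1$. The *windows* are the intervals $(jh,(j+1)h)$ contained in $[-\Lambda,\Lambda]$. There are at least $\Lambda/h$ of them.

A pair $(y_i,z_i)$ is *internal* to a window if both coordinates lie in it. It *crosses* the window if the segment between its coordinates contains an endpoint. Let $M_j$ and $X_j$ count these two kinds of pairs for window $j$. Call the window *good* if $M_j\ge\max(1,2X_j)$, and let $\Gamma$ be the number of good windows. Put
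$$\mu_j=\mathbb EM_j,\qquad p_j=\min(1,\mu_j),\qquad p=\sum_jp_j.$$

*There are many good windows.* Until $K$ is fixed, the constants below do not depend on it. The midpoint $(y_i+z_i)/2$ and the half-difference $D_i=(y_i-z_i)/2$ are independent centered Gaussians, with variances $\cos^2(\theta/2)$ and $\sin^2(\theta/2)$. The midpoint density $\phi$ satisfies
$$\phi(t+x)\le\phi(t)e^{2|x|/h},\qquad\phi(t)\ge\frac c{e+r\theta}\qquad(|t|\le\Lambda).$$
A pair is internal if its midpoint lies in the middle half of the window and $|D_i|<h/4$. Thus $\mu_j\ge crh\,\phi(t)$ for either endpoint $t$ of window $j$. It follows that
$$p\ge\frac\Lambda h\cdot\frac{c\,r\theta}{1+r\theta}=\frac{c\nu}K.\tag{18}$$

Let $Y=\sum_jX_j/\max(1,\mu_j)$. It is a sum of independent contributions $Y_i$ from the pairs, and $0\le Y_i\le2+2|D_i|/h$. Conditioning on $D_i$, we find for an endpoint $t$ of window $j$ that
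$$\mathbb E\big[e^{Y_i}\mathbf 1\{t\text{ lies between }y_i,z_i\}\big]\le\phi(t)\,\mathbb E\big[2|D_i|e^{2+4|D_i|/h}\big]\le C\theta\phi(t)\le\frac{C\mu_j}{rK}.$$
Therefore $\mathbb Ee^{Y_i}-1\le\mathbb EY_ie^{Y_i}\le Cp/(rK)$, and $\mathbb Ee^Y\le e^{Cp/K}$.

Let $\Gamma_0$ count the windows with $M_j>\mu_j/2$. By the Paley–Zygmund inequality, each such event has probability at least $p_j/8$. By (F3), $\mathbb Ee^{-\Gamma_0/4}\le e^{-p/40}$.

A window counted by $\Gamma_0$ that is not good contributes at least $1/4$ to $Y$. Hence $\Gamma\ge\Gamma_0-4Y$. Fixing $K$ large and applying Cauchy–Schwarz gives
$$\mathbb Ee^{-\Gamma/8}\le e^{-p/100}.\tag{19}$$

*A good window has a correct match with constant probability.* Condition on all the $z_i$, on which pairs are internal, on the other pairs, and on the unordered set of internal $y$-values in each window. This fixes the good windows and the ranks of all values.

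The remaining matchings are independent across windows. Within a window, a matching has weight proportional to the product of $\exp(\rho yz/\sin^2\theta)$ over its pairs. Exchanging two partners changes this weight by a factor of at most $\exp(h^2/\sin^2\theta)\le K':=e^{4K^2}$. So, given any partial matching in window $j$, a specified remaining $z$-value receives a specified remaining $y$-value with probability at least $1/(K'M_j)$.

Suppose $b_j$ pairs lie entirely to the left of a good window $j$. The ranks of its internal $y$-values and those of its internal $z$-values both lie in $\{b_j+1,\dots,b_j+M_j+X_j\}$. The two sets therefore share at least $M_j-X_j\ge M_j/2$ ranks. Each shared rank specifies a candidate pair which, if matched, is a fixed point of $J$.

Test the candidates one at a time by revealing the partner of the $z$-value. A failure eliminates at most two candidates, so at least $M_j/4$ tests are available. All fail with probability at most
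$$\Big(1-\frac1{K'M_j}\Big)^{M_j/4}\le e^{-1/(4K')}.$$
Conditional independence now gives $\mathbb Ee^{-m_1}\le\mathbb Ee^{-c\Gamma}$ for an absolute constant $c\le1/8$. By (F4), (19) and (18), this is at most $e^{-c'\nu}$. ∎
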